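# The Exact Excess Risk of Planar k-Means with Many Clusters

Claude

*Autonomous unpublished manuscript*

## Abstract

Excess risk bounds of order $1/n$ for $k$-means are known for a fixed number $K$ of clusters, under conditions on the unknown optimal centers. We show that in the plane no such condition is needed when $K$ is large, and we compute the leading term exactly. Let the data have a continuous positive density on the unit square, and let $n/K\to\infty$ slowly enough relative to $K$ (for a Lipschitz density, $n\le K^{5/4}$ suffices). Then the expected excess risk of the empirical risk minimizer is
$$\Big(\frac{20}{39\pi}+o(1)\Big)\frac{\log(n/K)}{n}.$$
The constant does not depend on the density, and the expected training risk falls below the optimal risk by the same amount. The worst case over planar distributions is at least of order $\sqrt{n/K}/n$. The proof treats a near-optimal set of centers as a hexagonal crystal with defects, and determines its elastic response to sampling noise.

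## 1. Introduction

Li & Liu (2021) raise two questions about generalization in clustering. Can fast rates be obtained from assumptions that are easy to check, in place of a margin condition? And how does the excess risk behave when the number of clusters is very large?

They propose rates of order $K/n$ under covering number assumptions alone. For the $k$-means risk, such a bound cannot hold uniformly over distributions, because the minimax rate is $n^{-1/2}$ for fixed $K\ge3$ (Bartlett et al., 1998). Some property of the distribution must be used. The known sufficient conditions refer to the optimal centers, and the resulting bounds deteriorate as $K$ grows.

We answer both questions for planar $k$-means with many clusters. A large $K$ turns out to supply the regularity that a margin condition would otherwise have to provide. Every near-optimal solution is locally close to a hexagonal lattice, and this lattice resists deformation.

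Our assumptions are a continuous positive density on a square, and a number $\beta=n/K$ of points per cluster that tends to infinity, but not too fast. Under them, the expected test risk and training risk of the empirical minimizer are
$$L^*+(1+o(1))\,r_n\quad\text{and}\quad L^*-(1+o(1))\,r_n,\qquad r_n=\frac{20}{39\pi}\,\frac{\log\beta}{n},$$
where $L^*$ is the optimal risk. The learner and the comparator both use $K$ centers. Uniqueness and nondegeneracy of the optimum are not assumed.

The logarithm has a geometric source. The centers can move together in long waves at little cost. Each dyadic range of wavelengths, from one cell to about $\sqrt\beta$ cells, contributes equally to overfitting.

## 2. Related Work

### 2.1. Excess Risk Bounds

**Worst-Case Bounds.** Bartlett et al. (1998) prove a minimax lower bound of order $\sqrt{K^{1-4/d}/n}$ in dimension $d$. Dimension-free upper bounds have improved from $O(K/\sqrt n)$ (Biau et al., 2008) to $\widetilde O(\sqrt{K/n})$; see Bucarelli et al. (2023) and the references there. The recent preprint *Optimal Rates for Learning k-Means* also concerns worst-case rates.

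**Margin Condition Bounds.** Pollard (1982) and Chou (1994) obtain order $1/n$ for fixed $K$ and a nonsingular Hessian. Antos et al. (2005) and Levrard (2015; 2018) bound the expected excess risk under related conditions.

**Training Ratio.** The role of $\beta$ in quantizer design is studied by Cohn et al. (1994) and Kim & Bell (2003). We know of no earlier determination of the planar excess risk when $K$ and $\beta$ both grow.

### 2.2. Hexagonal Geometry and Random Fields

The asymptotic optimality of hexagons is due to Fejes Tóth (1953); see also Newman (1982). Our Lemma 1 is a version of their argument that keeps the remainder terms. Stability is studied by Gruber (2001) and Bourne et al. (2014), and the energy of a deformed lattice by Caglioti et al. (2018). Theil (2006) uses geometric rigidity in crystallization.

The heuristic balance between elasticity and random forces goes back to Larkin (1970) and Imry & Ma (1975). A logarithm of similar origin occurs in planar random matching (Ambrosio et al., 2019).

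## 3. The Clustering Problem

### 3.1. Notations

Let $X_1,\dots,X_n$ be i.i.d. with density $p$ on $[0,1]^2$. A codebook $c$ is a nonempty set of at most $K$ centers in the square. Put
$$\ell_c(x)=\min_{a\in c}|x-a|^2,\qquad L(c)=\mathbb E\,\ell_c(X_1),\qquad L_n(c)=\frac1n\sum_{i=1}^n\ell_c(X_i).$$
Let $L^*=\min_cL(c)$, and let $\hat c$ be any measurable minimizer of $L_n$. Logarithms are natural, and
$$\beta=\frac nK,\qquad h=\frac5{18\sqrt3},\qquad \kappa=\frac{20}{39\pi},\qquad r_n=\frac{\kappa\log\beta}{n}.$$

### 3.2. Assumptions

**Assumption 1.** *The density $p$ is fixed, continuous and strictly positive on $[0,1]^2$. Its modulus of continuity is denoted by $\omega$.*

**Assumption 2.** *Limits are taken along a sequence of pairs $(K,n)$ with $\beta\to\infty$, $\beta\le\sqrt K$ and $\beta\,\omega(\beta/\sqrt K)=O(1)$.*

### 3.3. Examples

**Example 1: Lipschitz Densities.** Assumption 2 holds if $n/K\to\infty$ and $n\le K^{5/4}$. This covers any finite mixture of nondegenerate Gaussians conditioned on the square, however much its components overlap.

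**Example 2: The Uniform Density.** Here the range extends to $n\le K^{3/2}$.

**Example 3: General Densities.** Under Assumption 1 alone, a diagonal argument shows that the results hold when first $K\to\infty$ and then $\beta\to\infty$.

## 4. Exact Excess Clustering Risk

### 4.1. A Basic Bound

We localize with an offset, in the spirit of Liang et al. (2015).

**Theorem 1.** *Under Assumptions 1 and 2, for every fixed $\lambda>0$,*
$$\mathbb E\sup_c\Big[L(c)-L_n(c)-\lambda\big(L(c)-L^*\big)\Big]\le\Big(\frac1\lambda+o(1)\Big)r_n .$$

**Remark 1. [Proof Techniques]** [1] The excess risk is split into nonnegative local terms, which measure elastic strain away from defects. [2] A rigidity theorem describes the codebook on squares of small energy. [3] A Gaussian comparison replaces the nonlinear sampling noise by linear forces, with no loss in the leading constant. [4] The lattice orientation is shown to be coherent around defects. Otherwise the freedom to choose orientations would contribute a term as large as the main one.

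### 4.2. Training Risk and Test Risk

**Theorem 2.** *Under Assumptions 1 and 2, $\;L^*-\mathbb E L_n(\hat c)=(1+o(1))\,r_n$.*

Theorems 1 and 2 are proved in the Appendix. They imply the main result, which also covers approximate minimizers.

**Theorem 3.** *Under Assumptions 1 and 2,*
$$\mathbb E L(\hat c)-L^*=\Big(\frac{20}{39\pi}+o(1)\Big)\frac{\log(n/K)}{n}.$$
*More generally, let $\tilde c$ be a data-dependent codebook with $\mathbb E[L_n(\tilde c)-L_n(\hat c)]\le(\eta+o(1))r_n$ for a fixed $\eta\ge0$. Then $x_n=(\mathbb EL(\tilde c)-L^*)/r_n$ is bounded, and each of its limit points $x$ satisfies $|\sqrt x-1|\le\sqrt\eta$.*

*Proof.* Write
$$L(\tilde c)-L_n(\tilde c)=[L(\tilde c)-L^*]+[L^*-L_n(\hat c)]-[L_n(\tilde c)-L_n(\hat c)].$$
Theorems 1 and 2 give $(1-\lambda)x_n+1-\eta\le1/\lambda+o(1)$. Taking $\lambda=1/2$ shows that $x_n$ is bounded. Any limit point satisfies
$$x+1-\eta\le\inf_{\lambda>0}(\lambda x+1/\lambda)=2\sqrt x,$$
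that is, $(\sqrt x-1)^2\le\eta$. For $\hat c$, take $\eta=0$. ∎

**Remark 2.** Lemma 1 gives $L^*\sim h(\int\sqrt p)^2/K$. Under the same assumptions, therefore,
$$\frac{\mathbb EL(\hat c)-L^*}{L^*}\sim\frac{24\sqrt3}{13\pi\,(\int\sqrt p)^2}\cdot\frac{\log\beta}{\beta}.$$
Also, adding $2r_n$ to the training risk removes its leading bias as an estimate of the test risk. This correction uses only $n$ and $K$.

## 5. Comparison with Related Work

**Bounded Support.** By Bartlett et al. (1998), no distribution-free bound in the plane can improve on $(Kn)^{-1/2}=\sqrt\beta/n$. Theorem 3 replaces $\sqrt\beta$ by $\log\beta$. For $K$ large enough, relative excess risk $\epsilon$ thus takes order $\epsilon^{-1}\log(1/\epsilon)$ points per cluster, whereas worst-case bounds require at least order $\epsilon^{-2}$.

**Margin Condition.** The bound of Levrard (2018), as quoted by Li & Liu (2021), has a leading term of order at least $K/(np_{\min})$. Here $p_{\min}\le1/K$ is the smallest mass of an optimal cell. In our range this term exceeds $L^*$ itself, and so does $K/n$. Theorem 3 shows that the true excess risk has no polynomial factor in $K$.

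## 6. Conclusion

For continuous positive densities on a square, and in the range of Assumption 2, we have found the exact leading terms of the expected training and test risks of $k$-means. The proof relies on knowing the optimal local geometry, which is open in dimension three and above. Those dimensions, and the transition to the regime of fixed $K$, are left for future work.

# Appendix

## A. Rescaling and Conventions

Dilate the square and the sample by $\sqrt K$, obtaining $\Omega=[0,\sqrt K]^2$. Put
$$Z=\int\sqrt p,\qquad \rho(x)=\frac{\sqrt{p(x/\sqrt K)}}{Z},\qquad\gamma=Z^2\beta,\qquad\Theta=\frac{\log\beta}{\gamma},\qquad\xi=\sqrt{\frac{\beta}{\log\beta}}.$$
Then $\rho$ is bounded above and below, and $\int_\Omega\rho=K$. The intensity of the sample, meaning $n$ times its density, is $\gamma\rho^2$. Assumption 2 gives
$$|\rho(x)-\rho(y)|\le C(1+|x-y|/\beta)/\beta.\tag{1}$$
Constants $C$ depend only on $p$, the bound in Assumption 2, and $\lambda$. Subscripts indicate further dependence. All statements are for sufficiently large $\beta$.

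Define
$$\mathcal E(c)=\int_\Omega\ell_c\rho^2,\qquad\mathcal E_n(c)=\frac1\gamma\sum_i\ell_c(X_i),\qquad\mathcal N(f)=\int_\Omega f\rho^2-\frac1\gamma\sum_if(X_i).$$
The risks $\mathcal E,\mathcal E_n$ are $K^2/Z^2$ times $L,L_n$. In these units $r_n$ becomes $\kappa K\Theta$, so errors $O(K/\beta)$ are negligible. Write $\mathcal E^*=\min\mathcal E$.

A *lattice* always means an equilateral triangular lattice containing the origin. If its density is $\rho_0$, its Voronoi hexagon at the origin satisfies
$$\int_{\rm hexagon}xx^{\top}dx=\frac{h}{2\rho_0^2}\,\mathrm{Id}.\tag{2}$$
Dyadic squares come from repeatedly quartering $\Omega$ and are half-open. The square $tQ$ is the concentric dilate of $Q$.

**A reference codebook.** Cut $\Omega$ into dyadic *patches* $P$ with side in $(\beta/2,\beta]$. Take a lattice $\Lambda_P$ of density $\rho_P=(1-C/\beta)\inf_P\rho$. Let $V_P$ consist of its points within three lattice spacings of $P$. For $C$ large, $\#V_P\le\int_P\rho$, so $\bigcup_PV_P$ has at most $K$ points. Projecting centers onto $\Omega$ can only reduce losses. Hence (1) and (2) give
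$$\mathcal E^*\le hK+CK/\beta.\tag{3}$$

## B. Geometry of Near-Optimal Codebooks

By continuity, it suffices to treat codebooks in the interior of $\Omega$.

### B.1. Local Deficits

Let $T$ be a triangle with apex $a$, apex angle $\theta$, and sides $r_1,r_2$ at the apex. Put $g(\theta)=3\sin\theta/(2+\cos\theta)$. Then
$$I(T):=\int_T|x-a|^2=\frac{|T|}6(r_1^2+r_2^2+r_1r_2\cos\theta)=\frac{|T|}6(r_1-r_2)^2+\frac{|T|^2}{g(\theta)}.\tag{4}$$
We have $g''=6\sin\theta(\cos\theta-1)/(2+\cos\theta)^3<0$ on $(0,\pi)$. Let $\bar g$ be the tangent line at $\pi/3$. Then $\bar g\ge g$, $\bar g(0)\ge0$ and $\bar g(\pi/3)=1/(6h)$. Define
$$\begin{aligned}d(T)&=I(T)-2h|T|+h^2\bar g(\theta)\\&=\frac{|T|}6(r_1-r_2)^2+\frac{(|T|-hg(\theta))^2}{g(\theta)}+h^2(\bar g-g)(\theta)\ \ge0.\end{aligned}\tag{5}$$
If $d(T)$ is small, then $T$ is close to an equilateral triangle of area $1/6$.

Join each center of $c$ to the vertices of its Voronoi polygon in $\Omega$. This cuts $\Omega$ into *fan triangles*, with the centers as apexes. Put $\rho_T=\min_T\rho$, $d_T=d(\sqrt{\rho_T}\,T)$ and $D(c)=\sum_Td_T$.

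**Lemma 1.** *We have $\mathcal E^*=hK+O(K/\beta)$ and*
$$D(c)\le(1+C/\beta)(\mathcal E(c)-\mathcal E^*)+CK/\beta.$$

*Proof.* Let $c$ have $k\le K$ centers. By Euler's formula, a dissection of a square into $k$ convex polygons has at most $6k$ sides in total. The apex angles sum to $2\pi k$. Thus $h^2\sum_T\bar g(\theta_T)\le6kh^2\bar g(\pi/3)\le hK$, and
$$D(c)\le\mathcal E(c)-hK+2h\sum_T\int_T(\rho-\rho_T).$$
By (4), $|T|\operatorname{diam}(T)^2\le CI(T)$. So (1) bounds the last sum by $C(K+\mathcal E(c))/\beta$. Both claims follow from $D\ge0$ and (3). ∎

For a $2\times2$ matrix $A$, put
$$q(A)=(\operatorname{tr}A)^2+\tfrac3{10}\big[(A_{11}-A_{22})^2+(A_{12}+A_{21})^2\big].$$
This form depends only on the symmetric part of $A$, on which it is positive definite. For an acute triangle $\Delta$, put
$$\tilde d(\Delta)=\int_\Delta\operatorname{dist}(x,\text{vertices of }\Delta)^2dx-2h|\Delta|+h/2.$$

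**Lemma 2.** *If $\Delta_0$ is equilateral with area $1/2$, then $\tilde d((\mathrm{Id}+A)\Delta_0)=\frac h2q(A)+O(|A|^3)$ as $A\to0$.*

*Proof.* Let $\Delta$ have sides $l_i$ and circumradius $R$, and let $b_i$ be the barycentric coordinates of its circumcenter. Split $\Delta$ into six right triangles at the circumcenter. By (4), the integral equals $\frac{|\Delta|}6(R^2+\frac12\sum b_il_i^2)$.

For each vertex $v_i$ we have $\sum_jb_j|v_j-v_i|^2=2R^2$. Summing over $i$ gives $\sum b_il_i^2=\sum l_i^2-6R^2$. The integral is therefore $\frac{|\Delta|}{12}(\sum l_i^2-4R^2)$, as in Edelsbrunner et al. (2017).

Let $\mathrm{Id}+A$ have singular values $\sqrt Je^{\pm\sigma}$, and let $l$ be the side of $\Delta_0$. For some $\phi$,
$$l_i^2=l^2J\big(\cosh2\sigma+\sinh2\sigma\cos(\phi+2\pi i/3)\big).$$
Up to $O(|\sigma|^3)$, this gives $\sum l_i^2=3l^2J(1+2\sigma^2)$ and
$$4R^2=\frac{(l_1l_2l_3)^2}{4|\Delta|^2}=\tfrac43l^2J(1+3\sigma^2).$$
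Hence the integral is $\frac h2J^2(1+\frac65\sigma^2)+O(|\sigma|^3)$, and
$$\tilde d=\tfrac h2\big[(J-1)^2+\tfrac65\sigma^2\big]+O(|A|^3).$$
Finally, $J-1=\operatorname{tr}A+O(|A|^2)$ and $4\sigma^2=(A_{11}-A_{22})^2+(A_{12}+A_{21})^2+O(|A|^3)$. ∎

### B.2. Strain and Defects

Call a fan triangle *regular* if $d_T\le\epsilon_0$, a small absolute constant. Regular triangles have diameter at most $C$. By (5), irregular ones satisfy $|T|+I(T)\le Cd_T$.

The altitude from the apex cuts a regular triangle into two right triangles. Assign to each of them half the deficit of its isosceles double, at scale $\sqrt{\rho_T}$. These two numbers are nonnegative. They sum to $d_T$ because $\bar g$ is affine.

Consider an interior Voronoi vertex whose incident polygons have only regular fan triangles. These polygons are nearly regular hexagons, so exactly three meet there. Their centers span a nearly equilateral *Delaunay triangle* $\Delta$, made of six of the right triangles above.

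Spread the six assigned deficits uniformly over $\Delta$. Doing this at all such vertices defines a density $e_c\ge0$, zero elsewhere. Since the six apex angles sum to $\pi$,
$$\int e_c\le D(c),\qquad\int_\Delta e_c=\tilde d(\sqrt{\rho_0}\,\Delta)+O(1/\beta)\quad\text{if }|\rho-\rho_0|\le C/\beta\text{ on }\Delta.\tag{6}$$

Define a measure $\nu=\nu_c$ as the sum of three parts:

- an atom of mass $d_T$ at the apex of each fan triangle;
- the measure $(1+\ell_c)\,dx$ on the irregular triangles;
- arc length on $\partial\Omega$.

Since $\sqrt K\le K/\beta$,
$$\nu(\mathbb R^2)\le CD(c)+4K/\beta.\tag{7}$$

Fix a small $\tau>0$. *Cells* are the dyadic squares with side in $[1/\tau,2/\tau)$. *Blocks* are those with side in $[\xi/\tau,2\xi/\tau)$. For a block $B$, let $\rho_B$ be the value of $\rho$ at its center. Then $|\rho-\rho_B|\le C/\beta$ on $3B\cap\Omega$.

A dyadic square $Q$ of side at least $1/\tau$ is *good* if $\nu(3Q)\le\tau^2$, and *bad* otherwise. Goodness passes to dyadic subsquares, down to cells. Let $U=U_c$ be the union of the bad cells.

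A *chart* on $Q\subset B$ is a pair $(\Lambda,w)$ with the following properties:

- $\Lambda$ is a lattice of density $\rho_B$, and Delaunay triangles cover $2Q$;
- $w:2Q\to\mathbb R^2$ is continuous, and on each Delaunay triangle $\mathrm{id}+w$ agrees with an affine bijection onto a triangle of $\Lambda$;
- $|\nabla w|\le1/100$ on $\frac32Q$.

Thus $x\in2Q$ is a center exactly when $x+w(x)\in\Lambda$.

**Lemma 3.** *Let $Q\subset B$ be good, with side $s\le\xi$. Then $\ell_c\le C$ on $Q$, and there is a chart with*
$$\|\nabla w\|_{L^2(2Q)}+\|\nabla w\|_{L^\infty(\frac32Q)}\le C\tau,\qquad h\rho_B\int_Qq(\nabla w)\le\int_Qe_c+C\tau\nu(3Q)+o(1).$$
*For two such squares of side $s$ in $B$ that share an edge, the lattices differ by a rotation of angle at most $C/s$.*

*Proof.* The boundary term in $\nu$ forces $3Q\subset\Omega$. Every fan triangle with apex in $3Q$ is regular, and irregular triangles cover area at most $\tau^2$ of $3Q$. So each point of $\frac52Q$ is within distance $1$ of a regular triangle, and hence within $C$ of a center. For small $\tau$, Delaunay triangles therefore tile a neighborhood of $2Q$, with six around each vertex.

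Map one of these triangles affinely onto a triangle of a lattice of density $\rho_B$, preserving orientation, and continue across edges. The continuation closes up around each vertex, since six triangles meet there. As $2Q$ is simply connected, this defines a map $y$ on $2Q$, unique up to a symmetry of the lattice.

By Lemma 2 and (6),
$$\int_{2Q}\operatorname{dist}(\nabla y,SO(2))^2\le C(\nu(3Q)+s^2/\beta).$$
The rigidity theorem of Friesecke et al. (2002) states that on any square, every $y\in W^{1,2}$ admits a rotation $R$ with $\int|\nabla y-R|^2\le C\int\operatorname{dist}(\nabla y,SO(2))^2$, with $C$ absolute.

Put $w=R^{-1}y-\mathrm{id}$ and rotate the lattice by $R^{-1}$. Since $s^2/\beta\le1/\log\beta$, the $L^2$ bound follows. The $L^\infty$ bound holds because $\nabla w$ is constant on triangles of area at least $1/C$. On $Q$, Lemma 2 and (6) give
$$h\rho_Bq(\nabla w)\le e_c+C|\nabla w|^3+C/\beta.$$
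Integrating proves the energy bound.

For adjacent squares, the two maps $\mathrm{id}+w$ differ on $2Q\cap2Q'$ by a rigid motion taking one lattice to the other. This overlap has area $2s^2$, so the $L^2$ bounds force its angle to be at most $C/s$. ∎

**Rotating a chart.** If $R$ is a rotation by an angle $\alpha=o(1)$, a chart from Lemma 3 can be replaced by $(R\Lambda,R(\mathrm{id}+w)-\mathrm{id})$. This adds $(R-\mathrm{Id})(\mathrm{Id}+\nabla w)$ to the gradient. Consequently
$$\|\nabla w\|_{L^2(2Q)}\text{ changes by }O(|\alpha|s),\qquad\Big(\int_Qq(\nabla w)\Big)^{1/2}\text{ changes by }O(|\alpha|+\alpha^2s).\tag{8}$$
Subtracting a lattice vector, we always arrange that the mean of $w$ on $Q$ has norm at most $C$.

## C. The Sampling Noise

Let $Q$ be a square of side $s\ge1$. Suppose that replacing $X_i$ by $X_i'$ changes a statistic $F$ by at most $(C/\beta)(1_Q(X_i)+1_Q(X_i'))$. Its Doob martingale has increments $O(1/\beta)$ and total conditional variance $O(s^2/\beta)$. The martingale Bernstein inequality (Freedman, 1975) gives
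$$\mathbb P(F>\mathbb EF+Cs/\xi)\le\beta^{-5}.\tag{9}$$

### C.1. Bad Cells and Small Displacements

**Lemma 4.** *There is a random variable $Y$ with $\mathbb EY=o(K/\beta)$ such that $\mathcal N(\ell_c1_U)\le\tau\nu(\mathbb R^2)+Y$ for all $c$.*

*Proof.* There are at most $9\nu(\mathbb R^2)/\tau^2$ bad cells, and $\ell_c\le C$ on regular triangles. Hence $\int_U(1+\ell_c)\le C_\tau\nu(\mathbb R^2)$.

Fix a small $\zeta>0$. Partition $\Omega$ into maximal dyadic squares $Q$ whose side satisfies $s\le\zeta(1+\operatorname{dist}(Q,c))$. Maximality gives $s\ge\zeta(1+\operatorname{dist}(Q,c))/3$. A square meeting a good cell has side at most $C\zeta$, so it lies inside that cell. Thus $U$ is a union of these squares.

On each square, $\ell_c$ oscillates by at most $C\zeta(1+\inf_Q\ell_c)$. If $Q$ contains at least $1-\zeta$ times its expected number of sample points, then $\mathcal N(\ell_c1_Q)\le C\zeta\int_Q(1+\ell_c)$. Otherwise call $Q$ deficient, and use $\mathcal N(\ell_c1_Q)\le Cs^4/\zeta^2$.

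Let $Y$ be the sum of $Cs^4/\zeta^2$ over all deficient dyadic squares with $s\ge\zeta/3$. It does not depend on $c$. Chernoff's bound gives
$$\mathbb EY\le\sum_sCKs^2\zeta^{-2}e^{-\zeta^2\beta s^2/C}=o(K/\beta).$$
Choose $\zeta$ small in terms of $\tau$. ∎

For a field $w$ on $Q$, let $w_S$ be its mean on a cell $S$. Define
$$f_{\Lambda,w}(x)=\sum_{S\subset Q}\ell_\Lambda(x+w_S)1_S(x).$$

**Lemma 5.** *There are random variables $\Gamma_S$ with $\mathbb E\Gamma_S^2\le C_\tau/\beta$ and $\mathbb P(\Gamma_S>C_\tau/\xi)\le\beta^{-5}$ such that, for every codebook and every chart on a good square $Q$,*
$$|\mathcal N(\ell_c1_Q)-\mathcal N(f_{\Lambda,w})|\le C_\tau\Big(\sum_{S\subset Q}\Gamma_S^2\Big)^{1/2}\|\nabla w\|_{L^2(2Q)}.$$

*Proof.* Let $\Gamma_S=\sup|\mathcal N(\varphi1_{S\cap V})|$, where $\varphi$ is affine with $|\varphi|\le1$ on $S$, and $V$ is an intersection of at most $C_\tau$ open or closed half-planes. This is a VC-subgraph class with envelope $1_S$.

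For such a class, the expected squared supremum of the centered sum is at most $C_\tau n\mathbb P(X_1\in S)$ (van der Vaart & Wellner, 1996, Theorems 2.6.7 and 2.14.1). This gives the moment bound, and (9) gives the tail bound.

Let $S$ have side $b$, and put $\delta_S=\sup_{\frac32S}|w-w_S|$. Then $\delta_S\le b/40$ and $\delta_S\le C_\tau\|\nabla w\|_{L^2(2S)}$.

The map $a\mapsto a+w(a)-w_S$ sends the centers in $\frac32S$ into $\Lambda-w_S$. By the contraction principle, it reaches every point of $\Lambda-w_S$ within $b/8$ of $S$. So on $S$, the functions $\ell_c$ and $\ell_\Lambda(\cdot+w_S)$ are the losses of two lists of at most $C_\tau$ centers, matched within distance $\delta_S$.

Move one list linearly to the other. At almost every time, the derivative of the loss is affine on each Voronoi region and bounded by $C_\tau\delta_S$. Integrating in time bounds the contribution of $S$ by $C_\tau\Gamma_S\delta_S$. Sum over $S$ with Cauchy–Schwarz. ∎

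### C.2. Elastic Response

The next lemma adapts Chatterjee's (2005) proof of the Sudakov–Fernique inequality.

**Lemma 6.** *Let $\mathcal V$ be finite, and let $\pi_v\ge0$ with $\min_v\pi_v=0$. Let $z_v(X)$ be centered, with $|z_v-z_{v'}|\le m$. Suppose that $\theta,n'>0$ and that a centered Gaussian vector $\mathcal G$ satisfies*
$$\mathbb E(\mathcal G_v-\mathcal G_{v'})^2\ge n'e^{\theta m}\,\mathbb E(z_v-z_{v'})^2\quad\text{for all }v,v'.$$
*Then*
$$\mathbb P(\mathrm{Poisson}(n')\ge n)\ \mathbb E\max_v\Big[\sum_{i\le n}z_v(X_i)-\pi_v\Big]\le\mathbb E\max_v[\mathcal G_v-\pi_v]+\frac{\log\#\mathcal V}{\theta}.$$

*Proof.* Put $\Phi(x)=\theta^{-1}\log\sum_ve^{\theta(x_v-\pi_v)}$. Let $\langle\cdot\rangle$ average over independent $v,v'$ drawn with the corresponding Gibbs weights. Since $e^u\le1+u+u^2e^{\theta m}/2$ for $|u|\le\theta m$,
$$\mathbb E\Phi(x+z(X))-\Phi(x)\le\tfrac\theta4e^{\theta m}\langle\mathbb E(z_v-z_{v'})^2\rangle.$$

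Let $N_t$ be an independent Poisson process of rate $n'$, and extend the sample to an infinite i.i.d. sequence. The last bound and Gaussian integration by parts give
$$\frac d{dt}\mathbb E\Phi\Big(\sum_{i\le N_t}z(X_i)+\sqrt{1-t}\,\mathcal G\Big)\le\frac\theta4\mathbb E\big\langle n'e^{\theta m}\mathbb E(z_v-z_{v'})^2-\mathbb E(\mathcal G_v-\mathcal G_{v'})^2\big\rangle\le0.$$
Compare $t=0$ with $t=1$. The function $\Phi$ exceeds the maximum by between $0$ and $\theta^{-1}\log\#\mathcal V$.

By Jensen's inequality, the expected maximum with $j$ summands is nondecreasing in $j$, and it is zero for $j=0$. Restricting to $N_1\ge n$ finishes the proof. ∎

We also need the upper half of Weyl's law for the form $\int q(\nabla w)$ on $W^{1,2}([0,1]^2;\mathbb R^2)$. By Korn's inequality, its spectrum is discrete, and its kernel is the three-dimensional space of infinitesimal rigid motions. Its positive eigenvalues $\mu_1\le\mu_2\le\cdots$ satisfy
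$$\sum_{j\le\beta}\mu_j^{-1}\le(2\kappa+o(1))\log\beta.\tag{10}$$

To see this, note that $q(vk^\top)=v^\top\mathcal A(k)v$, where
$$\mathcal A(k)=kk^\top+\tfrac3{10}|k|^2\mathrm{Id}$$
has eigenvalues $\frac{13}{10}|k|^2$ and $\frac3{10}|k|^2$. On the unit torus, the number of eigenvalues below $t$ is therefore asymptotic to $\frac t{4\pi}(\frac{10}{13}+\frac{10}3)=2\kappa t$.

On the square, take smooth cutoffs with $\chi_1^2+\chi_2^2=1$. Let $\chi_1$ be supported in the interior and $\chi_2$ in a boundary frame of width $\delta$. The map $w\mapsto(\chi_1w,\chi_2w)$ is an $L^2$ isometry, and
$$\sum_i\int q(\nabla(\chi_iw))\le(1+\delta)\int q(\nabla w)+C_\delta\int|w|^2.$$
Count the first component on the torus. Count the second using Korn's inequality and the Neumann Laplacian on the $O(1/\delta)$ squares of side $\delta$ that form the frame. By min–max, there are at most $(2\kappa+C\delta+o(1))t$ eigenvalues below $t$. Letting $\delta\to0$ gives (10).

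Let $\mathcal W(Q,H)$ be the set of fields on $Q$ whose mean has norm at most $H$ and which satisfy $\|\nabla w\|_{L^2(Q)}\le H$. For $Q\subset B$ and a lattice $\Lambda$ of density $\rho_B$, put
$$F_t(Q,\Lambda,H)=\sup_{w\in\mathcal W(Q,H)}\Big[\mathcal N(f_{\Lambda,w})-t\,h\rho_B\int_Qq(\nabla w)\Big].$$

**Lemma 7.** *For fixed $\tau$ and $H$, uniformly over $t>0$, lattices $\Lambda$ and dyadic squares $Q$ of side $1/\tau\le s\le\xi$,*
$$\mathbb E[F_t(Q,\Lambda,H)]_+\le\Big(\frac{(1+C\tau)\kappa}t+C\tau\Big)|Q|\Theta+\frac{C_Hs}{\sqrt\beta}.$$

*Proof.* Since $F_t\ge\mathcal N(f_{\Lambda,0})$, taking the positive part adds at most $\mathbb E|\mathcal N(f_{\Lambda,0})|\le Cs/\sqrt\beta$.

*Discretization.* Poincaré's inequality gives $\|w\|_{L^2(Q)}\le CHs$, so $|w_S|\le\beta$. Group the vectors $(w_S)_S$ into boxes of side $\beta^{-2}$. From each nonempty box choose a field whose penalty is arbitrarily close to the infimum there, and include $w=0$. The resulting set $\mathcal V$ has $\log\#\mathcal V\le C\tau^2|Q|\log\beta$. The expected error is at most $C|Q|/\beta^2$.

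*Comparison.* Write a difference of two translates of $\ell_\Lambda$ as an integral of its gradient. Every translate of $S$ is covered by at most $(1+C\tau)\rho_B|S|$ hexagons. Jensen's inequality and (2) then give
$$\frac1\gamma\int(f_{\Lambda,w}-f_{\Lambda,w'})^2\rho^2\le(1+C\tau)\frac{2h\rho_B}\gamma\sum_S|S||w_S-w_S'|^2.$$
Apply Lemma 6 with $z_w=(\mathbb Ef_{\Lambda,w}-f_{\Lambda,w})/\gamma$, $m=C/\beta$, $\theta=\tau\beta$ and $n'=(1+\tau)n$. Its hypothesis holds for
$$\mathcal G_w=\varsigma\sum_S|S|^{1/2}\langle g_S,w_S\rangle,\qquad\varsigma^2=(1+C\tau)\frac{2h\rho_B}\gamma,$$
where the $g_S$ are independent standard Gaussian vectors. The Poisson probability tends to one. The entropy term is at most $C\tau|Q|\Theta$.

*The Gaussian problem.* Expand $w$ in orthonormal eigenfunctions of the form on $Q$. The kernel contributes at most $C_Hs\varsigma$. The other eigenfunctions $\psi_j$ have eigenvalues $\mu_j/|Q|$. Completing squares bounds their contribution by
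$$\frac{|Q|}{4th\rho_B}\sum_j\frac{\mathbb E\mathcal G_{\psi_j}^2}{\mu_j}.$$
Here $\mathbb E\mathcal G_{\psi_j}^2=\varsigma^2\|\Pi\psi_j\|^2$, where $\Pi$ projects onto fields that are constant on cells. The numbers $\|\Pi\psi_j\|^2$ lie in $[0,1]$ and sum to at most $\operatorname{rank}\Pi\le\beta$. So the sum is at most $\varsigma^2\sum_{j\le\beta}\mu_j^{-1}$, and (10) completes the proof. ∎

## D. Proof of Theorem 1

Fix a block $B$. Note that $|B|\Theta\ge1/(C\tau^2)$. Let $\mathcal L$ consist of the $O(\beta)$ rotations of one lattice of density $\rho_B$ by multiples of $1/\beta$ in $[0,2\pi]$.

We construct a random variable $Y_B$ such that, for all $c$,
$$\mathcal N(\ell_c1_{B\setminus U})\le\lambda\int_Be_c+C\tau\nu(3B)+Y_B,\qquad\mathbb EY_B\le\Big(\frac\kappa\lambda+C\tau\Big)|B|\Theta.\tag{11}$$

**Step 1: a rough bound.** Let $H_0$ be a large constant. By Lemmas 5 and 7, (9) and a union bound, the following hold with probability at least $1-\beta^{-2}$:

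- $\Gamma_S\le C_\tau/\xi$ for every cell $S\subset B$;
- $F_{s/\xi}(Q,\Lambda,H_0)\le Cs/\xi$ for every $\Lambda\in\mathcal L$ and every dyadic $Q\subset B$ of side $1/\tau\le s\le\xi$.

If such a square $Q$ is good, rotate its chart so that its lattice lies in $\mathcal L$. By (8), the field lies in $\mathcal W(Q,H_0)$. Lemma 5 then gives $\mathcal N(\ell_c1_Q)\le C_\tau s/\xi$.

For an arbitrary such $Q$, the set $Q\setminus U$ is the disjoint union of the maximal good dyadic subsquares of $Q$. Each proper one has a bad parent, and there are at most $9\nu(3Q)/\tau^2$ bad squares of each size. Summing the geometric series of sides gives
$$\mathcal N(\ell_c1_{Q\setminus U})\le C_1\frac s\xi\big(1+\nu(3Q)\big),\qquad C_1=C_1(\tau)\ge1.\tag{12}$$

**Step 2: blocks of large energy.** Cut $B$ into dyadic squares with side in $(\tau\xi/(2C_1),\tau\xi/C_1]$. There are at most $D_0=16C_1^2/\tau^4$ of them. If $\nu(3B)>D_0$, then (12) gives
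$$\mathcal N(\ell_c1_{B\setminus U})\le\tau(D_0+9\nu(3B))\le10\tau\nu(3B).$$

**Step 3: a common orientation.** Suppose now that $\nu(3B)\le D_0$. Put $m=9D_0/\tau^2$. Choose a power of two $M>m$, depending only on $\tau$, such that
$$\frac{2C_1}{\tau M}(m^2+9D_0)\le1.$$
Cut $B$ into an $M\times M$ grid. Its squares have side $s\le\xi$ with $s\to\infty$, and at most $m$ of them are bad.

Call a row or column clean if all its squares are good. Call a square *coherent* if it lies in a clean row or a clean column. At most $m^2$ squares are not coherent. By (12), they contribute at most $1$ in total.

There is at least one clean row and one clean column. So any two coherent squares are joined by a chain of at most $3M$ adjacent good squares. By Lemma 3, their lattices are all within angle $CM/s$ of a single $\Lambda\in\mathcal L$.

Rotate all their charts to $\Lambda$. By (8), the new fields satisfy $\|\nabla w\|_{L^2(2Q)}\le H$ and lie in $\mathcal W(Q,H)$, for some $H=H(\tau)$. They still satisfy the energy bound of Lemma 3. Lemma 5 now gives
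$$\begin{aligned}\sum_{Q\text{ coherent}}\mathcal N(\ell_c1_Q)\le{}&\lambda\int_Be_c+C\tau\nu(3B)+\max_{\Lambda\in\mathcal L}\sum_{Q\text{ in the grid}}[F_\lambda(Q,\Lambda,H)]_+\\&+C_\tau\Big(\sum_{S\subset B}\Gamma_S^2\Big)^{1/2}+o(1).\end{aligned}$$
The term containing $\Gamma_S$ has expectation at most $C_\tau\xi/\sqrt\beta=o(1)$.

For fixed $\Lambda$, Lemma 7 bounds the expectation of the grid sum by $(\kappa/\lambda+C\tau)|B|\Theta+o(1)$. Apply (9) to the whole sum, on the square $B$. The resulting deviation is at most $C/\tau\le C\tau|B|\Theta$, with $C$ independent of $M$ and $H$. Hence, with probability at least $1-\beta^{-2}$, the maximum over $\mathcal L$ is at most $(\kappa/\lambda+C\tau)|B|\Theta$.

**Step 4: summation.** The exceptional events do not depend on $c$. On them, use
$$\mathcal N(\ell_c1_{B\setminus U})\le\int_{B\setminus U}\ell_c\rho^2\le C|B|\le\beta.$$
Their contribution to the expectation is $o(1)$. Since $1\le C\tau|B|\Theta$, this proves (11).

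Sum (11) over the blocks, and use Lemma 4, (6) and (7). We obtain
$$\mathbb E\sup_c\big[\mathcal N(\ell_c)-(\lambda+C\tau)D(c)\big]\le\Big(\frac\kappa\lambda+C\tau+o(1)\Big)K\Theta.$$
Given $\lambda'>\lambda$, take $\tau$ so small that $\lambda+C\tau<\lambda'$. By Lemma 1, the same bound holds with the penalty $\lambda'(\mathcal E(c)-\mathcal E^*)$. Let $\tau\to0$ and then $\lambda\uparrow\lambda'$. Undoing the rescaling proves Theorem 1. ∎

## E. Proof of Theorem 2

The upper bound is Theorem 1 with $\lambda=1$. For the lower bound, we deform the reference codebook of Appendix A in response to the sample.

**The kernel.** Put $k_0=\beta^{-1/2}\log\beta$ and $k_1=1/\log\beta$, and define the real matrix kernel
$$G(y)=\int_{k_0\le|k|\le k_1}e^{i\langle k,y\rangle}\mathcal A(k)^{-1}\frac{dk}{(2\pi)^2}.$$
Then $|G|\le C\log\beta$. By rotational symmetry, $G(0)=g_0\mathrm{Id}$, where
$$g_0=\frac1{4\pi}\Big(\frac{10}{13}+\frac{10}3\Big)\log\frac{k_1}{k_0}=(\kappa+o(1))\log\beta.$$

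Fix a patch $P$. Parseval's identity on $\Lambda_P$ gives $\sum_{y\in\Lambda_P}|G(y)|^2\le C/k_0^2$.

Let $\mathcal I$ denote piecewise affine interpolation on the lattice triangles. Plancherel's identity gives $\int q(\nabla(Gv))=g_0|v|^2$. The interpolation estimate $\|\nabla(\mathcal If-f)\|_2\le C\|\nabla^2f\|_2$ and $k_1\to0$ then yield
$$\int_{\mathbb R^2}q(\nabla\mathcal I(Gv))=(1+o(1))g_0|v|^2,\qquad\int_{\mathbb R^2}|\nabla\mathcal I(Gv)|^2\le C|v|^2\log\beta.\tag{13}$$

**The codebook.** Let $P^\circ$ be the union of the lattice hexagons contained in $P$, and let $a(x)$ be the lattice point nearest to $x$. Independently mark each $X_i\in P^\circ$ with probability $\rho_P^2/\rho(X_i)^2$. Marked points have constant intensity $\gamma\rho_P^2$ on $P^\circ$.

For $y\in\Lambda_P$, put
$$u_i(y)=\frac{G(y-a(X_i))(X_i-a(X_i))}{h\rho_P\gamma}$$
if $X_i$ is marked, and $u_i=0$ otherwise. Extend lattice fields by $\mathcal I$. The $u_i$ are i.i.d. and bounded by $C\Theta$. They are centered, by the symmetry of the hexagon.

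Let $u=\sum_{i\ge1}u_i$ and $u'=\sum_{i\ge2}u_i$. The kernel estimates give, at every lattice point and on every triangle,
$$\mathbb E|u'(y)|^2\le\frac C{\log^2\beta},\qquad\mathbb E|\nabla u'|^2\le C\Theta,\qquad\mathbb E|\nabla u'|^4\le C\Theta^2.\tag{14}$$
The last bound follows from the second, since the summands are independent, centered and $O(\Theta)$.

Let $\mathcal T$ project onto the disc of radius $\delta=(\log\beta)^{-1/2}$. Define
$$c_P=\{y+\mathcal Tu(y):y\in V_P\},\qquad c_P'=\{y+\mathcal Tu'(y):y\in V_P\}.$$
By (14), $\mathbb P(|u'(y)|>\delta/2)=o(1)$. The union of the $c_P$ has at most $K$ points, so
$$\mathbb E\mathcal E_n(\hat c)\le\sum_P\frac n\gamma\mathbb E\big[1_P(X_1)\ell_{c_P}(X_1)\big].\tag{15}$$

**The cost of deformation.** Displace the vertices in $V_P$ by $\mathcal Tu'$. The resulting triangles are nearly equilateral and cover $P$. Their number is $2\rho_P|P|+O(\beta)$, and their total area is $|P|+O(\beta)$. Lemma 2 gives
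$$\rho_P^2\int_P\ell_{c_P'}\le h\rho_P|P|+O(\beta)+\frac h2\sum_\Delta\Big[q\big(\nabla\mathcal I(\mathcal Tu')\big)+C\delta|\nabla u'|^2\Big].$$

Since $\mathcal T$ is 1-Lipschitz, $|\nabla\mathcal I(\mathcal Tu')|\le C|\nabla u'|$ on each triangle. By (14) and Cauchy–Schwarz, removing $\mathcal T$ changes the expectation by $o(\Theta)$ per triangle. The term containing $\delta$ is also $o(\Theta)$ per triangle.

Since $q\ge0$, we may extend the remaining sum to the whole lattice. Independence, (13) and (2) give
$$h\rho_P\,\mathbb E\int_{\mathbb R^2}q(\nabla u')\le(1+o(1))\frac{h\rho_Pg_0}{(h\rho_P\gamma)^2}\,\gamma h\rho_P|P|=(1+o(1))\frac{g_0|P|}\gamma.$$
The codebook $c_P'$ is independent of $X_1$. Using (1) and $\beta=o(|P|\Theta)$, we conclude that
$$\frac n\gamma\mathbb E\big[1_P(X_1)\ell_{c_P'}(X_1)\big]=\mathbb E\int_P\ell_{c_P'}\rho^2\le h\int_P\rho+(1+o(1))\frac{g_0|P|}\gamma.\tag{16}$$

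**The gain on the sample.** If $X_1$ is unmarked, then $c_P=c_P'$. If $X_1=x$ is marked, then $\ell_{c_P}(x)-\ell_{c_P'}(x)\le C\Theta$ in all cases.

Suppose also that $x$ is farther than $C\delta$ from the boundary of its hexagon, and that $|u'(a(x))|\le\delta/2$. Given that $X_1$ is marked, these conditions hold with probability $1-o(1)$. The center indexed by $a(x)$ is then nearest to $x$ in $c_P'$. In passing to $c_P$, it moves by exactly $g_0(x-a(x))/(h\rho_P\gamma)$. Hence
$$\ell_{c_P}(x)-\ell_{c_P'}(x)\le-\frac{2g_0|x-a(x)|^2}{h\rho_P\gamma}+C\delta\Theta.$$
By (2), $\rho_P^2\int_{P^\circ}|x-a(x)|^2=h\rho_P|P^\circ|$. Therefore
$$\frac n\gamma\mathbb E\big[1_P(X_1)(\ell_{c_P}-\ell_{c_P'})(X_1)\big]\le-(2-o(1))\frac{g_0|P|}\gamma.\tag{17}$$

All error terms are uniform in $P$. Substituting (16) and (17) into (15) gives
$$\mathbb E\mathcal E_n(\hat c)\le hK-(\kappa-o(1))K\Theta.$$
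By Lemma 1, $\mathcal E^*\ge hK-CK/\beta$. This proves the lower bound and Theorem 2. ∎
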